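# Classical Shadows With Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows built from random $n$-qubit Clifford circuits predict any observable of bounded Hilbert–Schmidt norm from few samples. Koh and Grewal [Quantum 6, 776 (2022)] showed that this remains true under one known noise channel. They asked what happens when the noise is misidentified, depends on the gate, or has memory. The existing bias bound for gate-dependent noise allows a fidelity estimate to amplify the noise by a factor of order $2^{n/2}$.

We determine the worst-case amplification up to constants, assuming nothing about the noise except its strength. Per unit Hilbert–Schmidt norm, it is $\Theta(n)$ for the standard estimator and $\Theta(1)$ for the best estimator that uses the same data. The proofs rest on a new Khintchine inequality: within a typical stabilizer basis, the diagonal entries of every observable are sub-exponential. This inequality comes from contextuality. For qudits of odd prime dimension it fails, and every estimator is exponentially unstable. As an application, we obtain the tight classical lower bound for the task used to demonstrate quantum information supremacy.

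## 1 Introduction

The classical shadows protocol of Huang, Kueng, and Preskill [1] measures copies of an unknown state in random bases and later predicts its properties from the stored outcomes. With random Clifford bases, it estimates the fidelity with any pure state from a number of copies that does not grow with the system size. To do so, it multiplies the data by a factor of about $2^n$. It is therefore not clear that a small error in the hardware leads to a small error in the prediction.

Koh and Grewal [2] and Chen, Yu, Zeng, and Flammia [3] settled this question for noise that is gate-independent, time-stationary, and Markovian. Real devices satisfy none of these assumptions exactly. The first two open problems of [2] ask for an analysis of misidentified noise and of gate-dependent or non-Markovian noise.

Brieger, Heinrich, Roth, and Kliesch [4] bounded the bias under gate-dependent noise by the noise strength times the *stabilizer norm* $2^{-n}\sum_P|\operatorname{tr}(OP)|$, where $P$ ranges over Pauli operators. For a typical pure state this norm has order $2^{n/2}$. They also exhibited exponential amplification for the local Clifford ensemble, which suggests that shadow estimates of highly non-stabilizer observables cannot be trusted.

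We show that for the global Clifford ensemble they can. The norm that governs the sample complexity also governs the response to arbitrary noise.

### 1.1 Main Ideas

#### 1.1.1 Review of Classical Shadows With Known Noise

Let $d=2^n$. In each round, a uniformly random Clifford unitary $U$ is applied to a copy of $\rho$, and a computational basis measurement returns $b\in\{0,1\}^n$. In the model of [2], a known channel $\mathcal F$ acts before the measurement, so the outcome has distribution

$$p_{\mathcal F}(b|U)=\langle b|\mathcal F(U\rho U^\dagger)|b\rangle .$$

The channel enters the analysis through the number

$$\lambda=\frac{\beta-1}{d-1},\qquad \beta=\sum_b\langle b|\mathcal F(|b\rangle\langle b|)|b\rangle ,$$

which we assume to be nonzero. The identity channel has $\lambda=1$.

Write $O_0=O-\operatorname{tr}(O)I/d$ for the traceless part of an observable, and $\|A\|_{\rm HS}^2=\operatorname{tr}(A^2)$. The *standard estimator* of $\operatorname{tr}(O\rho)$ is $\operatorname{tr}(O)/d+X_O/\lambda$, where

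$$X_O(U,b)=(d+1)\langle b|UO_0U^\dagger|b\rangle .$$

By [2], its median-of-means predicts $M$ observables to within $\varepsilon$, with failure probability $\delta$, from $O(T_0)$ rounds. Here

$$T_0=\frac{R^2\log(2M/\delta)}{\lambda^2\varepsilon^2},\qquad R=\max_i\|(O_i)_0\|_{\rm HS},$$

and we may assume $\varepsilon\le R$.

#### 1.1.2 Our Contributions

We treat $\mathcal F$ only as the user's model of the device, which may simply be the identity channel. The true outcome distributions may deviate from $p_{\mathcal F}(\cdot|U)$ by $\eta$ in total variation distance. The deviation can depend on the circuit, the state, the observables, and all earlier rounds.

**Theorem 1.1** (Informal version of Corollary 5.4 and Section 5.4). *The same Clifford measurement data can be processed in three ways, with the following guarantees.*

| Estimator | Error | Rounds |
|---|---|---|
| Standard | $\varepsilon+O(n\,\eta R/\lvert\lambda\rvert)$ | $O(n^2T_0)$ |
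| Clipped | $\varepsilon+O(\log(1/\eta)\,\eta R/\lvert\lambda\rvert)$ | $O(\log^2(1/\eta)\,T_0)$ |
| Optimal | $\varepsilon+O(\eta R/\lvert\lambda\rvert)$ | $O(T_0)$ |

*The factor $n$ in the error of the standard estimator is necessary, even for fidelity estimation. In the worst case, no estimator improves the last error bound by more than a constant factor.*

The clipped estimator needs $O(\eta^{-2})$ evaluations of $X_O$ per round. The optimal estimator comes from a duality argument, and we do not claim that it is efficiently computable.

Noise can move probability onto the outcome where the estimator is largest. We therefore need to control the estimator on *all* outcomes of a typical circuit. Design properties only control low moments, and the high moments of $X_O$ grow too quickly to give the right answer [8]. Our main technical result is that this growth disappears when the moments are taken one basis at a time.

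**Theorem 1.2** (Informal version of Theorem 4.1). *For every Hermitian $A$, in mean square over the Clifford unitary $U$, the $L^1$ and $L^2$ norms of the diagonal of $UAU^\dagger$ agree up to a constant, and its $L^q$ norm is larger by at most a factor $O(q)$. In particular, for every traceless $O$ and every pure state $\psi$,*

$$\mathbb E_U\max_b|\langle b|UOU^\dagger|b\rangle|=O\!\left(\frac{n}{2^n}\right)\|O\|_{\rm HS},\qquad \mathbb E_U\max_b|\langle b|U|\psi\rangle|^2=O\!\left(\frac{n}{2^n}\right).$$

Thus a random Clifford circuit flattens every state as well as a Haar-random unitary does, up to a constant. The proof has three steps.

1. The Mermin–Peres square prevents a two-qubit observable from having a single dominant diagonal entry in every stabilizer basis. This gives the comparison of $L^1$ and $L^2$.
2. We apply that comparison to a block of $\log_2q+O(1)$ qubits. Re-randomizing the block turns one very large entry into a constant fraction of large entries in the block.
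3. The blocks are cosets of a random subspace of $\mathbb F_2^n$. A linear hashing argument shows that they cannot collect so many large entries.

We also prove the following.

- For qudits of odd prime dimension, noise of strength $2/(d+1)$ can make two orthogonal states produce identical data (Claim 5.7).
- Reaching cross-entropy score $\xi$ in the task of Kretschmer et al. [11] requires $\Omega(\xi2^n/n)$ classical bits, which matches their upper bound (Corollary 6.2).
- A Pauli agreement game that entangled players always win has classical value $\frac12+\Theta(n^2/2^n)$ (Corollary 6.3).

### 1.2 Related Work

#### 1.2.1 Noise in Classical Shadows

The closest work is [4], which treats gate-dependent noise that is stationary and Markovian. It obtains a Hilbert–Schmidt bound for Pauli noise and the stabilizer-norm bound in general. The latter applies to all Clifford ensembles, and it remains better than ours for observables with few Pauli terms. The known-noise analysis of [2] was recently extended to real Clifford circuits [5]. Sources that are not independent and identically distributed are studied in [6].

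Aliakbarpour et al. [7] let an adversary alter a fraction $\gamma$ of the outcomes. They obtain error $O(\gamma\log(1/\gamma)R)$ using designs of order $\log(1/\gamma)$, which the Clifford group does not provide. Their adversary can also concentrate on rare circuits, so the two models differ (see Section 3.1).

#### 1.2.2 Random Stabilizer Bases

Helsen and Walter [8] showed that the Clifford shadow estimator can have heavy tails. Kueng, Zhu, and Gross [9] used fourth moments to show that stabilizer measurements distinguish pure states almost optimally, but distinguish some mixed states poorly. Our $L^1$ bound holds at every rank because it averages over bases in mean square. The duality between distinguishability and bounded functions of the outcome is standard [10].

Moment estimates of the kind used in [11] bound the expected largest output probability of a random Clifford circuit by $2^{O(\sqrt n)}/2^n$. Theorem 1.2 replaces $2^{O(\sqrt n)}$ by the optimal $O(n)$ and covers every observable.

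#### 1.2.3 Hashing and Contextuality

The potential function in Lemma 4.3, and the one-step inequality it satisfies, are due to Jaber, Kumar, and Zuckerman [12]. Dhar and Dvir [13] proved related bounds by the polynomial method. The magic square is due to Mermin and Peres [14]. Our qudit example uses the phase-point operator of the discrete Wigner function [15], and related limits on state discrimination appear in [16]. Bankston [17] studied the inconsistency of value assignments to Pauli measurements, and the associated games, by spectral methods.

## 2 Mathematical Preliminaries

Throughout, $n\ge2$. The symbols $\mathbb E_U$ and $\mathbb E_b$ denote uniform averages over the Clifford group $\mathcal C_n$ and over $\{0,1\}^n=\mathbb F_2^n$. For Hermitian $A$, let

$$h_A(U,b)=\langle b|UAU^\dagger|b\rangle .$$

For a real function $g(U,b)$ and $1\le q<\infty$, define the mixed norms

$$\|g\|_{[q]}=\Big(\mathbb E_U\big(\mathbb E_b|g(U,b)|^q\big)^{2/q}\Big)^{1/2},\qquad \|g\|_{[\infty]}=\Big(\mathbb E_U\max_bg(U,b)^2\Big)^{1/2}.$$

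They increase with $q$. Under the pairing $\mathbb E_{U,b}[gg']$, the norms $\|\cdot\|_{[1]}$ and $\|\cdot\|_{[\infty]}$ are dual.

We use two standard properties of $\mathcal C_n$. First, it contains every invertible affine map of $\mathbb F_2^n$, acting by permutation of the basis states. Second, it is a 2-design [18], so

$$\mathbb E_{U,b}[h_Ah_B]=\frac{\operatorname{tr}(A)\operatorname{tr}(B)+\operatorname{tr}(AB)}{d(d+1)}. \tag{1}$$

For every state $\sigma$, Eq. (1) gives

$$\mathbb E_U\sum_bh_\sigma X_O=\operatorname{tr}(O_0\sigma),\qquad \|X_O\|_{[2]}\le\sqrt2\,\|O_0\|_{\rm HS},\qquad \|d\,h_\sigma\|_{[2]}\le\sqrt2 . \tag{2}$$

We call $Y(U,b)$ a *snapshot function* if it depends only on the stabilizer state $U^\dagger|b\rangle\langle b|U$. This state determines the unordered basis $\{U^\dagger|b'\rangle\langle b'|U\}_{b'}$, which is the joint eigenbasis of its stabilizer group.

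The next lemma extends the computation of the shadow channel in [2] from linear functions to all snapshot functions.

**Lemma 2.1.** *The operator $\sigma=\lambda\rho+(1-\lambda)I/d$ is a state, and every snapshot function $Y$ satisfies*

$$\mathbb E_U\sum_bp_{\mathcal F}(b|U)\,Y(U,b)=\mathbb E_U\sum_bh_\sigma(U,b)\,Y(U,b).$$

The proof is in Appendix A.1.

## 3 Classical Shadows With Arbitrary Noise

### 3.1 The Noise Model

**Definition 3.1** (noisy device). In round $t=1,\dots,T$, the user draws $U_t\in\mathcal C_n$ uniformly and independently of the past. The device returns $b_t$. Let $p_t(\cdot|U)$ be the distribution of $b_t$ given $U_t=U$ and the earlier circuits and outcomes. Set

$$\eta_t=\Big(\mathbb E_U\,\mathrm{TV}\big(p_t(\cdot|U),p_{\mathcal F}(\cdot|U)\big)^2\Big)^{1/2},$$

where $\mathrm{TV}$ is half the $\ell_1$ distance. The device is *$(\mathcal F,\eta)$-noisy on $\rho$* if $\frac1T\sum_t\eta_t\le\eta$ along every history.

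The definition covers the following situations.

- **Gate-dependent or misidentified noise.** Each $U$ is implemented by a channel $\widetilde{\mathcal U}$ with $\frac12\|\widetilde{\mathcal U}-\mathcal F(U\cdot U^\dagger)\|_\diamond\le\eta$.
- **Non-Markovian noise.** Each round acts on a fresh copy of $\rho$ and has at most $G$ faulty locations. These act jointly on the qubits and on an environment that is never reset. Suppose each is within $p$, in half diamond distance, of the ideal operation tensored with some channel on the environment. The triangle inequality then gives $\eta\le Gp$, with $\mathcal F$ the identity.
- **Bursts.** The device returns arbitrary outcomes in a fraction $\eta$ of the rounds, each selected before its circuit is drawn.

The mean square over $U$ cannot be replaced by a mean. For a Pauli operator $P\ne I$, the states $(I\pm P)/d$ give different statistics on only a fraction $1/(d+1)$ of the circuits [9]. Their expectation values of $P$ differ by 2, while $\|P\|_{\rm HS}$ is only $\sqrt d$.

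### 3.2 The Protocol

**Definition 3.2** (reconstruction rule). Let $Y(U,b;r)$ be a real function that may use private random coins $r$, and suppose that $\mathbb E_rY$ is a snapshot function. We call $Y$ a *$(\gamma,B)$-rule for $O$* if

$$\Big|\mathbb E_{U,r}\sum_bh_\sigma Y-\operatorname{tr}(O_0\sigma)\Big|\le\gamma\ \text{ for all states }\sigma,\qquad \mathbb E_{U,r}\max_bY^2\le B^2 .$$

The parameter $B$ takes over the role of the shadow seminorm of [2]. It controls both the bias and the variance.

**Lemma 3.3.** *Let $Y$ be a $(\gamma,B)$-rule for $O$, and let $Z_t=Y(U_t,b_t;r_t)$ with fresh coins $r_t$. Conditioned on the earlier rounds,*

$$|\mathbb E Z_t-\lambda\operatorname{tr}(O_0\rho)|\le\gamma+2\eta_tB,\qquad \mathbb EZ_t^2\le B^2 .$$

*Proof.* The second bound holds because $Z_t^2\le\max_bY(U_t,b;r_t)^2$. By Lemma 2.1, the mean of $Y$ under $p_{\mathcal F}$ is within $\gamma$ of $\operatorname{tr}(O_0\sigma)=\lambda\operatorname{tr}(O_0\rho)$. Replacing $p_{\mathcal F}$ by $p_t$ changes the mean by at most

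$$\mathbb E_{U,r}\big[2\,\mathrm{TV}(p_t(\cdot|U),p_{\mathcal F}(\cdot|U))\max_b|Y|\big].$$

This is at most $2\eta_tB$ by the Cauchy–Schwarz inequality. ∎

> **Summary: Classical Shadows With Arbitrary Noise**
>
> **Input:** a model $\mathcal F$, parameters $\varepsilon,\delta$, and a $(\gamma,B)$-rule $Y_i$ for each of $O_1,\dots,O_M$.
>
> 1. Set $K=\lceil15\ln(M/\delta)\rceil$ and $N=\lceil16B^2/(\lambda\varepsilon)^2\rceil$.
> 2. Run the device for $T=NK$ rounds and store the pairs $(U_t,b_t)$.
> 3. Average $Y_i$ over each of $K$ consecutive batches of $N$ rounds. Let $y_i$ be the median of these averages.
> 4. Output $\hat o_i=\operatorname{tr}(O_i)/d+y_i/\lambda$.

**Theorem 3.4.** *If the device is $(\mathcal F,\eta)$-noisy on $\rho$, then with probability at least $1-\delta$,*

$$|\hat o_i-\operatorname{tr}(O_i\rho)|\le\varepsilon+\frac{\gamma+8\eta B}{|\lambda|}\qquad\text{for all }i.$$

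The proof is a median-of-means argument for martingales, given in Appendix A.2. The remaining task is to find rules with small $B$.

## 4 A Khintchine Inequality for Stabilizer Bases

**Theorem 4.1.** *Let $C=2^{25}$. For every $n\ge2$ and every Hermitian operator $A$ on $n$ qubits:*

1. $\|h_A\|_{[2]}^2\le468\,\|h_A\|_{[1]}^2$;
2. $\|h_A\|_{[q]}\le Cq\,\|h_A\|_{[2]}$ *for every real $q\ge2$.*

We have not optimized the constants.

### 4.1 The Lower Inequality

Consider the Mermin–Peres square

$$\begin{matrix}Z\otimes I&I\otimes Z&Z\otimes Z\\ I\otimes X&X\otimes I&X\otimes X\\ Z\otimes X&X\otimes Z&Y\otimes Y\end{matrix}$$

The three operators in each row or column commute. Their product is $I$, except in the last column, where it is $-I$. No assignment of signs to the nine entries satisfies all six product rules, since the product of all nine signs would be both $+1$ and $-1$.

Each of the six lines has a joint eigenbasis $\{W_i^\dagger|y\rangle:y\in\{0,1\}^2\}$ with $W_i\in\mathcal C_2$. The first row gives the computational basis.

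**Lemma 4.2.** *Let $H$ be a two-qubit Hermitian operator. In each of the six bases, take the second largest absolute value of a diagonal entry of $H$. Let $m$ be the largest of these six numbers. Then*

$$|\operatorname{tr}H|\le4m\qquad\text{and}\qquad\sum_y\langle y|H|y\rangle^2\le52\,m^2 .$$

*Proof.* In basis $i$, choose a vector $s_i$ whose diagonal entry has the largest absolute value. The other three entries have absolute value at most $m$.

For an operator $P$ on line $i$, let $\chi_i(P)=\pm1$ be its eigenvalue on $s_i$. Exactly two of the other basis vectors have the opposite eigenvalue. Computing both traces in basis $i$ therefore gives

$$|\operatorname{tr}(HP)-\chi_i(P)\operatorname{tr}H|\le4m .$$

Suppose that $|\operatorname{tr}H|>4m$. Then $\chi_i(P)$ is the sign of $\operatorname{tr}(HP)/\operatorname{tr}H$, so it is the same for the row and the column through $P$. These signs satisfy all six product rules, because on each line they are the eigenvalues of a joint eigenvector. This is impossible, so $|\operatorname{tr}H|\le4m$.

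The largest entry in the computational basis now has absolute value at most $4m+3m$. The sum of squares is at most $49m^2+3m^2$. ∎

*Proof of Theorem 4.1(1).* Write $b=(c,y)$, where $y$ consists of the last two bits. Apply Lemma 4.2 to the block

$$H_c=(\langle c|\otimes I)\,UAU^\dagger\,(|c\rangle\otimes I).$$

Its diagonal entries in basis $i$ are $h_A(U_i,c,y)$, where $U_i=(I\otimes W_i)U$. The square of the second largest of four nonnegative numbers is at most the sum of their six pairwise products. Hence

$$\frac14\sum_yh_A(U,c,y)^2\le13\sum_{i=1}^6\sum_{y<y'}|h_A(U_i,c,y)\,h_A(U_i,c,y')| . \tag{3}$$

Affine maps act transitively on ordered pairs of distinct strings. Thus $\mathbb E_U|h_A(U,b)h_A(U,b')|$ has the same value for all $b\ne b'$.

For any real numbers $a_b$, the average of $a_ba_{b'}$ over distinct pairs is at most $(\mathbb E_ba_b)^2$. Indeed, the latter is the average over all pairs, and the pairs with $b=b'$ have average at least as large. Consequently,

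$$\mathbb E_U|h_A(U,b)h_A(U,b')|\le\|h_A\|_{[1]}^2\qquad(b\ne b').$$

Each $U_i$ is uniform on $\mathcal C_n$. Averaging Eq. (3) over $U$ and $c$ proves the claim, with constant $13\cdot36=468$. ∎

### 4.2 Quantiles on Random Cosets

Fix $\alpha=2^{-11}$, and let $D=2^j$ with $11\le j\le n$. The *upper quantile* of a list of $D$ numbers is its $(\alpha D)$-th largest element.

For $g:\mathbb F_2^n\to[0,\infty)$ and a subspace $V$ of dimension $j$, let $Q_Vg(b)$ be the upper quantile of $g$ on the coset $b+V$.

**Lemma 4.3.** *If $V$ is a uniformly random subspace of dimension $j$ and $1\le p\le\alpha D/2$, then*

$$\mathbb E_V\big(\mathbb E_b\,Q_Vg(b)^p\big)^{1/p}\le\frac{2e}{\alpha}\,\mathbb E_b\,g(b).$$

*Proof.* First let $g$ be the indicator of a set $S$ of density $\mu$. Generate $V=V_j$ by setting $V_0=\{0\}$ and $V_{i+1}=V_i+\langle v_{i+1}\rangle$, with $v_{i+1}$ uniform outside $V_i$. Following [12], for $\Lambda\ge1$ define

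$$F_i(b)=\Lambda^{|S\cap(b+V_i)|},\qquad\Phi_i=\mathbb E_bF_i(b)\ge1 .$$

Then $F_{i+1}(b)=F_i(b)F_i(b+v_{i+1})$.

The average of $\mathbb E_b[F_i(b)F_i(b+v)]$ over all $v\in\mathbb F_2^n$ is $\Phi_i^2$. For $v\in V_i$, this quantity equals $\mathbb E_bF_i^2\ge\Phi_i^2$. Removing those $v$ cannot increase the average, so $\mathbb E[\Phi_{i+1}|V_i]\le\Phi_i^2$. Jensen's inequality gives $\mathbb E\ln\Phi_{i+1}\le2\,\mathbb E\ln\Phi_i$. Therefore

$$\mathbb E\ln\Phi_j\le D\ln\Phi_0=D\ln(1+\mu(\Lambda-1))\le D\mu\Lambda . \tag{4}$$

Let $\zeta=\mathbb E_bQ_Vg(b)$. This is the fraction of cosets that contain at least $\alpha D$ points of $S$. Put $\theta=\zeta^{1/(\alpha D)}\in[0,1]$, so that $\Phi_j\ge(\theta\Lambda)^{\alpha D}$.

Given $x\in(0,1]$, choose $\Lambda=e/x$. If $\theta\ge x$, then $\ln\Phi_j\ge\alpha D$. Since $\ln\Phi_j\ge0$, Markov's inequality and Eq. (4) give

$$\Pr[\theta\ge x]\le\frac{e\mu}{\alpha x}.$$

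Because $p\le\alpha D/2$, we conclude that

$$\mathbb E\,\zeta^{1/p}\le\mathbb E\,\theta^2=\int_0^12x\Pr[\theta\ge x]\,dx\le\frac{2e\mu}{\alpha}.$$

This proves the lemma for indicators.

For general $g$, we have $Q_Vg=\int_0^\infty Q_V\mathbf 1_{\{g>\tau\}}\,d\tau$. Apply Minkowski's inequality, then the bound for indicators, and then the identity $\int_0^\infty\Pr_b[g>\tau]\,d\tau=\mathbb E_bg$. ∎

### 4.3 The Upper Inequality

The lower inequality implies that an operator is controlled by the upper quantiles of its diagonals.

**Lemma 4.4.** *Let $H$ be Hermitian on $j\ge11$ qubits. For $W\in\mathcal C_j$, let $t_W$ be the upper quantile of the $D=2^j$ numbers $h_H(W,y)^2$. Then*

$$\operatorname{tr}(H^2)\le\frac{D^2}{\alpha}\,\mathbb E_Wt_W .$$

*Proof.* Fewer than $\alpha D$ entries satisfy $h_H(W,y)^2>t_W$. Applying the Cauchy–Schwarz inequality to those entries gives

$$\mathbb E_y|h_H(W,y)|\le\sqrt{t_W}+\sqrt\alpha\,\big(\mathbb E_yh_H(W,y)^2\big)^{1/2}.$$

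Take the root mean square over $W$, and use Theorem 4.1(1) on $j$ qubits:

$$\|h_H\|_{[2]}\le22\|h_H\|_{[1]}\le22(\mathbb E_Wt_W)^{1/2}+22\sqrt\alpha\,\|h_H\|_{[2]} .$$

Since $22\sqrt\alpha\le\frac12$, it follows that $\|h_H\|_{[2]}^2\le44^2\,\mathbb E_Wt_W$. By Eq. (1), $\operatorname{tr}(H^2)\le D(D+1)\|h_H\|_{[2]}^2$. Finally, $44^2(1+1/D)\le1/\alpha$. ∎

*Proof of Theorem 4.1(2).* Choose $D=2^j$ with $q/\alpha\le D<2q/\alpha$. If $j>n$, the trivial bound $\|h_A\|_{[\infty]}\le\sqrt d\,\|h_A\|_{[2]}$ suffices, because $\sqrt d\le D\le Cq$.

Suppose that $j\le n$. Write $b=(c,y)$, where $y$ now consists of the last $j$ bits. Let $t(U,c)$ be the upper quantile of the list $(h_A(U,c,y)^2)_y$. Applying Lemma 4.4 to the $j$-qubit block $H_c$ of $UAU^\dagger$ gives, for every $y$,

$$h_A(U,c,y)^2\le\operatorname{tr}(H_c^2)\le\frac{D^2}{\alpha}\,\mathbb E_W\,t\big((I\otimes W)U,c\big).$$

Set $p=q/2$, so that $1\le p\le\alpha D/2$. Take the $L^p$ norm over $(c,y)$ and use Minkowski's inequality. Then average over $U$. Since $(I\otimes W)U$ is uniform,

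$$\|h_A\|_{[q]}^2\le\frac{D^2}{\alpha}\,\mathbb E_U\big(\mathbb E_c\,t(U,c)^p\big)^{1/p}. \tag{5}$$

Let $L$ be a uniformly random invertible linear map of $\mathbb F_2^n$, and let $P_L|x\rangle=|Lx\rangle$. Replacing $U$ by $P_LU$ leaves the right side of Eq. (5) unchanged. We have $h_A(P_LU,b)=h_A(U,L^{-1}b)$. Moreover, $L^{-1}$ maps the blocks $\{c\}\times\{0,1\}^j$ onto the cosets of a uniformly random $j$-dimensional subspace $V$, independent of $U$.

With $g_U(b)=h_A(U,b)^2$, Lemma 4.3 therefore gives

$$\mathbb E_U\big(\mathbb E_c\,t(U,c)^p\big)^{1/p}=\mathbb E_U\mathbb E_V\big(\mathbb E_b\,Q_Vg_U(b)^p\big)^{1/p}\le\frac{2e}{\alpha}\|h_A\|_{[2]}^2 .$$

Substituting into Eq. (5) and using $D<2q/\alpha$, we obtain

$$\|h_A\|_{[q]}^2\le8e\,\alpha^{-4}q^2\|h_A\|_{[2]}^2\le C^2q^2\|h_A\|_{[2]}^2 . \qquad\blacksquare$$

## 5 Global Clifford Ensemble With Arbitrary Noise

### 5.1 The Standard Estimator

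**Proposition 5.1.** *$X_O$ is a $(0,\,3Cn\|O_0\|_{\rm HS})$-rule for $O$.*

*Proof.* Unbiasedness is part of Eq. (2). A maximum over $2^n$ points is at most twice the normalized $L^n$ norm. By Theorem 4.1(2) and Eq. (2),

$$\|X_O\|_{[\infty]}\le2\|X_O\|_{[n]}\le2Cn\|X_O\|_{[2]}\le3Cn\|O_0\|_{\rm HS}. \qquad\blacksquare$$

This also proves the two displayed bounds in Theorem 1.2. For the second, take $O=|\psi\rangle\langle\psi|$.

### 5.2 The Clipped Estimator

The factor $n$ can be removed by comparing the observed outcome with random outcomes of the same circuit. Given $(U,b)$, draw $k-1$ independent uniform strings $b_1,\dots,b_{k-1}$ and set

$$\tau=\max_{1\le i<k}|X_O(U,b_i)|.$$

Let $Y$ be the point of $[-\tau,\tau]$ closest to $X_O(U,b)$. This uses $k$ evaluations of $X_O$ and no further measurements.

**Proposition 5.2.** *For $k\ge4$, $Y$ is a $(\sqrt{2/k}\,B,\,B)$-rule for $O$, where $B=3C\log_2(k)\|O_0\|_{\rm HS}$.*

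*Proof.* The distribution of $\tau$ depends only on the unordered basis, so $\mathbb E_rY$ is a snapshot function.

Let $b_0$ be one more independent uniform string, and set $q=\log_2k\ge2$. For fixed $U$, Jensen's inequality gives

$$\mathbb E\max_{0\le i<k}X_O(U,b_i)^2\le\big(k\,\mathbb E_b|X_O(U,b)|^q\big)^{2/q}.$$

Averaging over $U$ and using Theorem 4.1(2), we get

$$\mathbb E\max_{0\le i<k}X_O(U,b_i)^2\le4\|X_O\|_{[q]}^2\le B^2. \tag{6}$$

Since $|Y|\le\tau$ for every outcome, this proves the second condition of Definition 3.2.

At the outcome $b_0$, we have $|X_O-Y|\le|X_O|$. The difference vanishes unless $b_0$ is the unique maximizer of $|X_O(U,\cdot)|$ among the $k$ samples. By exchangeability and Eq. (6), $\mathbb E_{U,r,b}(X_O-Y)^2\le B^2/k$. Eq. (2) and the Cauchy–Schwarz inequality now give

$$\Big|\mathbb E_{U,r}\sum_bh_\sigma(X_O-Y)\Big|\le\|d\,h_\sigma\|_{[2]}\,\frac{B}{\sqrt k}\le\sqrt{2/k}\,B . \qquad\blacksquare$$

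### 5.3 The Optimal Estimator

Stabilizer states are overcomplete, so an observable has many unbiased estimators. One of them has no logarithmic loss.

**Proposition 5.3.** *Every observable $O$ has a deterministic $(0,\,25\|O_0\|_{\rm HS})$-rule.*

*Proof.* By Eq. (1), Theorem 4.1(1), and $d\ge4$, every Hermitian $A$ satisfies

$$\|A\|_{\rm HS}^2\le\frac{d+1}{d}\|d\,h_A\|_{[2]}^2\le585\,\|d\,h_A\|_{[1]}^2 .$$

The linear functional $d\,h_A\mapsto\operatorname{tr}(O_0A)$ is therefore well defined. Its norm with respect to $\|\cdot\|_{[1]}$ is at most $25\|O_0\|_{\rm HS}$. By the Hahn–Banach theorem, it extends with the same norm to all real functions of $(U,b)$. Hence there is a function $Y$ with

$$\|Y\|_{[\infty]}\le25\|O_0\|_{\rm HS},\qquad\mathbb E_U\sum_bh_AY=\operatorname{tr}(O_0A)\ \text{ for all Hermitian }A. \tag{7}$$

It remains to make $Y$ a snapshot function. The Clifford unitaries $G$ that permute the computational basis up to phases form a group. It acts by $(U,b)\mapsto(GU,G(b))$. This action preserves the uniform measure, each $h_A$, and the norm $\|\cdot\|_{[\infty]}$. Averaging $Y$ over the group therefore preserves Eq. (7).

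Suppose that $(U,b)$ and $(U',b')$ have the same snapshot. Then $U'U^\dagger$ maps $|b\rangle$ to $|b'\rangle$ up to a phase. It thus normalizes the signed $Z$-type Pauli operators and permutes their joint eigenvectors. The two pairs lie in one orbit, so the averaged $Y$ is a snapshot function. ∎

This rule depends only on $O$. It does not depend on $\rho$, $\mathcal F$, or $\eta$. Inserting Propositions 5.1–5.3 into Theorem 3.4 gives our main guarantee.

**Corollary 5.4.** *Let the device be $(\mathcal F,\eta)$-noisy on $\rho$, and let $R=\max_i\|(O_i)_0\|_{\rm HS}$. Run the protocol with*

$$T=\lceil15\ln(M/\delta)\rceil\cdot\lceil16B^2/(\lambda\varepsilon)^2\rceil$$

*rounds. With probability at least $1-\delta$, all $M$ estimates have error at most $\varepsilon+10\eta B/|\lambda|$, where:*

1. *$B=3CnR$ for the standard estimator;*
2. *$B=3C\log_2(k)R$ for the clipped estimator, with $0<\eta\le\frac12$ and $k=\lceil\eta^{-2}\rceil$;*
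3. *$B=25R$ for the optimal estimator.*

### 5.4 Examples

#### 5.4.1 The Factor $n$ Is Necessary

**Claim 5.5.** *There are a pure state $\psi$ and a gate-dependent noise model, within $\eta$ of the ideal circuits in half diamond distance, for which the standard fidelity estimator has bias at least $\eta(n\ln2-1)$.*

*Proof.* For Haar-random $\psi$ and fixed $U$, the output probabilities are uniformly distributed on the simplex. Their maximum has mean $\frac1d\sum_{i=1}^d\frac1i\ge\frac{\ln d}{d}$. Some fixed $O=|\psi\rangle\langle\psi|$ therefore satisfies

$$\mathbb E_U\max_bX_O(U,b)\ge n\ln2-1. \tag{8}$$

After applying $U$, let the device replace its state, with probability $\eta$, by a maximizing basis state. On the input $I/d$, the noiseless mean of $X_O$ is zero. The noisy mean is $\eta$ times the left side of Eq. (8). ∎

#### 5.4.2 No Estimator Does Better

**Claim 5.6.** *Let $\mathcal F$ be depolarizing with parameter $\lambda\in(0,1]$. Let $O$ be the difference of two mutually orthogonal projectors of the same nonzero rank. No estimator, with any number of rounds, achieves error less than*

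$$a=\min\{1,\,2\eta\|O\|_{\rm HS}/\lambda\}$$

*with probability greater than $\frac12$ for all states and all $(\mathcal F,\eta)$-noisy devices.*

*Proof.* Consider the states $\rho_*=O^2/\operatorname{tr}(O^2)$ and $\rho_\pm=\rho_*\pm aO/\operatorname{tr}(O^2)$. They satisfy $\operatorname{tr}(O\rho_\pm)=\pm a$.

Let the device ignore its input and behave as the model does on $\rho_*$. Put $\Delta=\lambda aO/\operatorname{tr}(O^2)$. On either input $\rho_\pm$, Eq. (1) gives

$$\eta_t=\tfrac d2\|h_\Delta\|_{[1]}\le\tfrac12\|\Delta\|_{\rm HS}=\frac{\lambda a}{2\|O\|_{\rm HS}}\le\eta .$$

The data have the same distribution in the two cases, and no output is within less than $a$ of both $a$ and $-a$. ∎

#### 5.4.3 Qudits of Odd Dimension

Stabilizer measurements in odd prime dimension have a noncontextual model [15]. The stability result fails there, even though the Clifford group is still a 2-design.

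**Claim 5.7.** *Consider $n$ qudits of odd prime dimension $p$, and let $d=p^n$. There is an observable $O$ with $\|O\|_{\rm HS}=\sqrt d$ for which gate-dependent noise of strength $\eta=2/(d+1)$ forces every Clifford shadow estimator to have error at least 1. In comparison, $\eta\|O\|_{\rm HS}\le2/\sqrt d$.*

*Proof.* Let $O|x\rangle=|-x\rangle$ for $x\in\mathbb F_p^n$. Then $O^2=I$ and $\operatorname{tr}O=1$. The states $\rho_\pm=(I\pm O)/(d\pm1)$ satisfy $\operatorname{tr}(O\rho_\pm)=\pm1$.

A stabilizer basis is the joint eigenbasis of the Weyl operators $w(v)$, where $v$ ranges over a Lagrangian subspace. Each character of this subspace labels exactly one basis vector. Since $Ow(v)O=w(-v)$, the operator $O$ sends the vector with character $\chi$ to the vector with character $\bar\chi$.

As $p$ is odd, only the trivial character is real. The diagonal of $UOU^\dagger$ therefore vanishes except at one outcome $b_*(U)$, where it equals $\operatorname{tr}O=1$.

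It follows that $\rho_-$ gives the uniform distribution on the other $d-1$ outcomes. The state $\rho_+$ gives probability $2/(d+1)$ to $b_*(U)$ and is uniform on the rest. A device that receives $\rho_-$, and replaces its output by $b_*(U)$ with probability $\eta$, exactly reproduces the noiseless data of $\rho_+$. ∎

## 6 Further Applications

Proposition 5.1 limits any procedure that selects one vector from each stabilizer basis.

**Lemma 6.1.** *For any function $z:\mathcal C_n\to\{0,1\}^n$, the traceless operator*

$$A_z=(d+1)\,\mathbb E_U\big[U^\dagger|z(U)\rangle\langle z(U)|U-I/d\big]$$

*satisfies $\|A_z\|_{\rm HS}\le3Cn$.*

*Proof.* By Proposition 5.1, $\operatorname{tr}(A_z^2)=\mathbb E_UX_{A_z}(U,z(U))\le3Cn\|A_z\|_{\rm HS}$. ∎

### 6.1 Quantum Information Supremacy

In the task of [11], Alice receives the description of a Haar-random state $\psi$, and Bob receives a uniformly random Clifford unitary $U$. Alice sends one message, and Bob outputs a string $z$. Their score is $\mathbb E[d\,|\langle z|U|\psi\rangle|^2-1]$.

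Sending $n$ qubits achieves a score close to 1. For score $\xi\le1$, Kretschmer et al. prove a classical lower bound of $\min\{\Omega(\xi^22^n),\,\xi2^{n-O(\sqrt n)}\}$ bits. They also give a classical protocol that uses roughly $\xi2^n/(n\ln^22)$ bits. That protocol is optimal up to a constant.

**Corollary 6.2.** *A classical protocol with $m$-bit messages and score $\xi>0$ must have $m\ge\xi2^n/(6Cn)$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. Without communication the score is zero, so $m\ge1$. Each message $x$ determines a function $z$, and hence an operator $A_x$ as in Lemma 6.1.

Let $g$ be a standard complex Gaussian vector. Its direction is Haar-random and independent of its length, and $\mathbb E\|g\|^2=d$. Hence

$$\xi\le\frac{d}{d+1}\,\mathbb E_\psi\max_x\langle\psi|A_x|\psi\rangle=\frac{1}{d+1}\,\mathbb E_g\max_x\langle g|A_x|g\rangle .$$

Set $s=1/(6Cn)$, and let $a_i$ be the eigenvalues of $A_x$. They sum to zero and satisfy $\sum_i(sa_i)^2\le\frac14$. Since $-\ln(1-u)\le u+u^2$ for $|u|\le\frac12$,

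$$\mathbb E\,e^{s\langle g|A_x|g\rangle}=\prod_i(1-sa_i)^{-1}\le e^{1/4}.$$

Summing over the $2^m$ messages and applying Jensen's inequality gives

$$\mathbb E\max_x\langle g|A_x|g\rangle\le\frac{m\ln2+\frac14}{s}\le\frac ms .$$

Thus $\xi\le6Cnm/d$. ∎

### 6.2 The Pauli Agreement Game

A referee secretly chooses a uniformly random Pauli operator $P\ne I$. Two players receive independent, uniformly random stabilizer bases that diagonalize $P$. Each names a vector from their basis, and they win if the two vectors have the same eigenvalue of $P$.

Players who share $n$ EPR pairs always win: one measures in the given basis, and the other measures in the complex conjugate of the given basis.

**Corollary 6.3.** *The classical value of the game is $\frac12+\Theta(n^2/2^n)$.*

*Proof.* A pair of deterministic strategies defines operators $A$ and $A'$ as in Lemma 6.1. A random basis diagonalizes $P$ with probability $1/(d+1)$. Otherwise, every diagonal entry of $P$ is zero. Thus $\operatorname{tr}(AP)$ is the first player's mean eigenvalue given $P$, and likewise for $A'$. The winning probability is

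$$\frac12+\frac12\,\mathbb E_P[\operatorname{tr}(AP)\operatorname{tr}(A'P)]=\frac12+\frac{d\operatorname{tr}(AA')}{2(d^2-1)} .$$

Lemma 6.1 gives the upper bound. For the lower bound, let both players choose the vector with the largest overlap with the state $\psi$ of Eq. (8), breaking ties in the same way. Then $A=A'$ and $\|A\|_{\rm HS}\ge\langle\psi|A|\psi\rangle\ge n\ln2-1$. ∎

## 7 Concluding Remarks and Open Problems

Global Clifford shadows tolerate arbitrary small deviations from a noise model, for the same observables that they estimate with few samples. This answers, for that ensemble, the questions of Koh and Grewal about misidentified, gate-dependent, and non-Markovian noise. The mechanism is specific to qubits: contextuality prevents the information about an observable from being concentrated on a few outcomes of each circuit.

Several questions remain.

1. **Efficient optimal rules.** Can a rule as in Proposition 5.3 be evaluated efficiently whenever $X_O$ can? Clipping achieves this up to a factor $\log(1/\eta)$ in the error.
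2. **Constants.** Our value of $C$ makes the bounds for the standard and clipped estimators informative only asymptotically. What is its true size?
3. **Observables of high rank.** For Haar-random bases, $\|X_O\|_{[\infty]}=O(\sqrt n\|O_0\|_{\rm HS}+n\|O_0\|_{\rm sp})$, where $\|\cdot\|_{\rm sp}$ is the spectral norm. Does this refinement hold for stabilizer bases?
4. **Shallow circuits.** Does Theorem 4.1 hold for random Clifford circuits of logarithmic depth? Such circuits have fewer faulty locations, and hence a smaller $\eta$.

## A Deferred Proofs

### A.1 Proof of Lemma 2.1

Since $0\le\beta\le d$, we have $-1/(d-1)\le\lambda\le1$. Hence $\sigma$ is a state.

Let $\Gamma_b=\mathcal F^*(|b\rangle\langle b|)$, where $\mathcal F^*$ is the adjoint map, so that $p_{\mathcal F}(b|U)=\operatorname{tr}(\Gamma_bU\rho U^\dagger)$. If a Clifford unitary $G$ fixes $|b\rangle$ up to a phase, then $Y(GU,b)=Y(U,b)$. In the average over $U$, we may therefore replace $\Gamma_b$ by the average of $G^\dagger\Gamma_bG$ over all such $G$.

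These unitaries include the $Z$-type Pauli operators, so the average is diagonal. They also include the affine maps that fix $b$, which act transitively on the other strings. The average thus has the form $u_b|b\rangle\langle b|+w_bI$, where

$$u_b+w_b=\langle b|\Gamma_b|b\rangle,\qquad u_b+d\,w_b=\operatorname{tr}\Gamma_b .$$

Summing over $b$, the right sides become $\beta$ and $d$. It follows that $\sum_bu_b=d\lambda$ and $\sum_bw_b=1-\lambda$.

For each fixed $b$, the snapshot $s=U^\dagger|b\rangle\langle b|U$ is a uniformly random stabilizer state. Therefore

$$\mathbb E_U\sum_bp_{\mathcal F}(b|U)Y(U,b)=\mathbb E_s\big[(d\lambda\operatorname{tr}(s\rho)+1-\lambda)Y(s)\big]=d\,\mathbb E_s[\operatorname{tr}(s\sigma)Y(s)] .$$

The last expression equals $\mathbb E_U\sum_bh_\sigma Y$. ∎

### A.2 Proof of Theorem 3.4

Fix one observable $O=O_i$. Let $Z_t$ be as in Lemma 3.3, and let $\mu_t$ be its mean conditioned on the earlier rounds and coins. The variables $Z_t-\mu_t$ are martingale differences with conditional second moments at most $B^2$.

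Conditioned on all earlier batches, their average over one batch has second moment at most $B^2/N\le\lambda^2\varepsilon^2/16$. Call the batch *unlucky* if this average exceeds $|\lambda|\varepsilon$ in absolute value. By Chebyshev's inequality, this has conditional probability at most $1/16$.

By the Azuma–Hoeffding inequality, the probability of at least $K/4$ unlucky batches is at most

$$e^{-2(3/16)^2K}\le e^{-K/15}\le\delta/M .$$

Along every history, fewer than $K/4$ batches have an average of $\eta_t$ greater than $4\eta$. With probability at least $1-\delta/M$, more than half of the batches therefore have neither defect.

By Lemma 3.3, the mean of $Z_t$ over any such batch is within $|\lambda|\varepsilon+\gamma+8\eta B$ of $\lambda\operatorname{tr}(O_0\rho)$. The median of the batch means lies in the same interval. Dividing by $\lambda$ and taking a union bound over the $M$ observables completes the proof. ∎
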